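# PLATEAUS IN THE VALUE OF BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

ABSTRACT: An agent with $n$ memory states tracks a symmetric two-state Markov chain through symmetric binary signals. The chain is persistent enough that following the last signal is not optimal. We ask how often, and for how long, additional memory states can be worthless. When the loss $L_n$ relative to a Bayesian is positive, we show that the smallest memory that does strictly better has size comparable to $n+\log(1/L_n)$. For every signal precision, there is a continuum of switching rates at which no finite memory matches the Bayesian, yet the optimal payoff has infinitely many plateaus, with lengths exceeding any prescribed function of $n$. Among switching rates bounded away from zero, those at which the next improvement infinitely often requires $K$ times as much memory form a set of Hausdorff dimension of order $1/K$. Memory may be randomized, asymmetric, and nonmonotone.

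KEYWORDS: Bounded memory, Marginal value of memory, Hidden Markov model, Hausdorff dimension.

JEL CLASSIFICATION: C61, D81, D83.

## 1. INTRODUCTION

This paper studies the flat stretches in the value of memory. Monte and Said (2014) consider an agent who uses a finite memory to track a changing binary state. Among symmetric and monotone memory systems, they find environments in which a third memory state adds nothing although a fourth is valuable. We ask whether this is an accident of very small memories, or whether it can recur indefinitely.

Suppose, for example, that a retailer summarizes its sales history in a demand rating with twenty levels, which it updates optimally. It considers moving to two hundred levels and finds that the gain would be exactly zero. May it conclude that its records are as good as a complete history? If not, how much is it losing, and how many levels would it need to recover any of the loss?

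We answer these questions in the model of Monte and Said, without restricting the form of the memory system. The state switches with probability $\alpha$, and signals are correct with probability $\gamma$. We assume that $\alpha<\gamma(1-\gamma)$, since otherwise two memory states already match a Bayesian.[^1] Let $V_n$ be the optimal payoff with $n$ states, $L_n$ its shortfall from the Bayesian payoff, and $N(n)$ the smallest memory size that earns strictly more than $V_n$.

Our first main result is that, whenever $L_n>0$,
$$N(n)\ \asymp\ n+\log(1/L_n),$$
with constants that depend only on $\gamma$ and a positive lower bound on $\alpha$. The upper bound is simple. The lower bound says that no part of a very small loss can be recovered without a very large memory. This holds even though a randomized memory can single out histories of arbitrarily small probability.

We then show that long plateaus do recur. For every $\gamma$ and every function $f$, there is a continuum of $\alpha$ at which $L_n>0$ for all $n$, and yet $N(n)>f(n)$ for infinitely many $n$. We also measure how exceptional this is. With $\alpha$ bounded away from zero, the switching rates at which $Kn\le N(n)<\infty$ infinitely often have Hausdorff dimension of order $1/K$. In particular, $N(n)=O(n)$ outside a set of dimension zero.

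These findings contrast with the case of a fixed state, where each additional memory state is valuable under mild conditions (Hellman and Cover, 1970; Wilson, 2014). With a Markov state and a single decision at a random date, Chatterjee, Guryev, and Hu (2022) characterize when a finite memory can implement optimal inference. Kutay, Eryilmaz, and Shroff (2026) bound the loss from finite memory in discounted control problems. Such results compare a finite memory with a Bayesian. A plateau is instead an exact equality between two constrained optima, both of which fall short of the Bayesian.

We establish these equalities by showing that, when a small deterministic memory disagrees with another small memory, the Bayesian is usually not extremely close to indifference. This is a quantitative counterpart of the classical fact that inequivalent probabilistic automata can be told apart by a short input (Paz, 1971).

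## 2. MODEL

The state $\omega_t\in\{+1,-1\}$ switches between periods with probability $\alpha\in(0,\frac12)$. In period $t$ the agent chooses $a_t\in\{+1,-1\}$. Her expected payoff is $\gamma\in(\frac12,1)$ if $a_t=\omega_t$, and $1-\gamma$ otherwise. She then observes a signal $s_t\in\{+1,-1\}$. Conditional on the states, signals are independent, and $s_t=\omega_t$ with probability $\gamma$. Payoffs are evaluated by the limit of means.[^2] We write
$$\lambda:=1-2\alpha,\qquad d:=2\gamma-1,\qquad q:=1-\gamma .$$

Throughout, we fix $\gamma$ and an arbitrary $\underline\alpha\in(0,\gamma(1-\gamma))$, and we assume that
$$\alpha\in\mathcal P:=[\underline\alpha,\gamma(1-\gamma)).$$
Equivalently, $\lambda_*<\lambda\le\bar\lambda$, where $\lambda_*:=(1+d^2)/2$ and $\bar\lambda:=1-2\underline\alpha$. Unless stated otherwise, constants are positive and depend only on $\gamma$ and $\underline\alpha$. The constants $c$ and $C$ may change from line to line, and $x\asymp x'$ means that $cx\le x'\le Cx$.

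DEFINITION. *A* memory system *consists of a finite set $\mathcal M$, an initial distribution, stochastic matrices $\varphi^+$ and $\varphi^-$ on $\mathcal M$, and an action rule $a:\mathcal M\to\{\pm1\}$. The agent plays $a(m_t)$ and draws $m_{t+1}$ from $\varphi^{s_t}(m_t,\cdot)$. The system is* deterministic *if all transition probabilities are zero or one.*

The pair $(m_t,\omega_t)$ is a finite Markov chain whose recurrent classes have the form $M\times\{\pm1\}$ (Monte and Said, 2014, proof of Lemma 3). The best long-run payoff over initial distributions is therefore the best one-period payoff over stationary distributions. Accordingly, we take all processes to be stationary and indexed by $\mathbb Z$. Two systems can be made jointly stationary on the same signals: couple their stationary distributions along $\omega$ and take a Cesàro limit, which preserves both marginals.

Let $V_n$ be the largest payoff of a system with at most $n$ states. It is attained, because the pairs consisting of a transition rule and one of its stationary distributions form a compact set. After discarding states, it is attained by a system whose chain is irreducible. With $V_\infty$ the payoff of an unconstrained Bayesian, define
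$$L_n:=V_\infty-V_n\in[0,\tfrac12),\qquad N(n):=\min\{n':V_{n'}>V_n\},$$
where $\min\emptyset=\infty$. Thus the value of memory is constant from $n$ to $N(n)-1$.

We represent a belief $\rho=\Pr(\omega=+1)$ by $y=\frac12\log\frac{\rho}{1-\rho}$, so that $\tanh y$ is the expectation of $\omega$. After signal $s$, the next period's belief is
$$F_s(y):=h(y+sb),\qquad\text{where } h(y):=\operatorname{artanh}(\lambda\tanh y)\text{ and } b:=\operatorname{artanh}d .$$
The function $h$ is odd, is concave on $[0,\infty)$, and satisfies $0<h'\le\lambda$. Let $r$ be the fixed point of $F_+$, and let $I:=[-r,r]$. Both maps send $I$ into $I$ and its interior into its interior. On $I$, their derivatives are at least a constant $\lambda_0$.

The inequality $\lambda>\lambda_*$ is equivalent to $F_+(b)>b$, and hence to $r>b$. Consequently
$$F_+(I)=[-\zeta,r]\quad\text{and}\quad F_-(I)=[-r,\zeta],\qquad\text{where }\zeta:=h(r-b)>0. \tag{1}$$

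We list signals from the most recent to the oldest. For a word $w=w_1\dots w_t$, let $F_w:=F_{w_1}\circ\dots\circ F_{w_t}$. The interval $F_w(I)$ has length at most $2r\lambda^t$. For an infinite sequence $\tau$, let $Y(\tau):=\lim_tF_{\tau_1\dots\tau_t}(0)$. The Bayesian belief is $y_t:=Y(s_{t-1}s_{t-2}\dots)$. Writing $S_t:=s_{-1}\dots s_{-t}$, we have $y_0\in F_{S_t}(I)$.

By contraction, the belief about $\omega_0$ given $S_t$ and $m_{-t},\dots,m_0$ tends to $y_0$ as $t\to\infty$. The payoff $U$ of any system therefore satisfies
$$U=\tfrac12+\tfrac d2\,\mathbb E[a_0\tanh y_0],\qquad V_\infty-U=d\,\mathbb E\big[\tanh|y_0|\,;\,a_0y_0<0\big]. \tag{2}$$
We say that the system *errs* when $a_0y_0<0$.

Finally, the likelihood ratio of a word under the two values of $\omega_{-t}$ is at most $\beta:=\gamma(1-\underline\alpha)/(q\underline\alpha)$. Hence, for every word $w$ of length $t$,
$$q^t\le\Pr(S_t=w\mid\text{memory states up to }-t\text{ and signals before }-t)\le\beta\Pr(S_t=w). \tag{3}$$

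## 3. THE LENGTH OF A PLATEAU

We first show that a sizable loss can always be reduced with a few additional states. It is enough to recognize one string of signals on which the system errs.

LEMMA 1. *If $L_n>0$, then $N(n)\le n+C\log(1/L_n)$.*

PROOF. Take an irreducible optimal system. By Equation (2), the event $a_0y_0\le-L_n$ has positive probability. Let $t$ be the least positive integer with $2r\lambda^t<L_n$, so that $t\le C\log(1/L_n)$. There are then a word $w$ of length $t$ and a path $m^0,\dots,m^t$, followed with positive probability on reading $w$, such that $a(m^t)y<0$ for every $y\in F_w(I)$.

Add states $\hat m^1,\dots,\hat m^t$, and put $\hat m^0:=m^0$. Give $\hat m^j$ the original action and transitions of $m^j$, with two changes. For $0\le j<t$, redirect the transition from $\hat m^j$ to $m^{j+1}$ on the corresponding signal of $w$, so that it leads to $\hat m^{j+1}$. At $\hat m^t$, reverse the action.

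From every state, the new system can reach an original state, then $m^0$, and then $\hat m^t$. So $\hat m^t$ has positive stationary probability. Identifying each $\hat m^j$ with $m^j$ recovers the original process. The action changes only at $\hat m^t$, where the last $t$ signals are $w$ and the original action was an error. By Equation (2), the payoff strictly increases. □

Small losses arise from the arrangement of the beliefs that can lead to indifference.

DEFINITION. *An interior point $z$ of $I$ is* pivotal *if $F_w(z)=0$ for some word $w$, possibly empty. Its* depth *is the length of the shortest such word. The set of pivotal beliefs is $Z$.*

Any $n$ distinct pivotal beliefs cut $I$ into $n+1$ intervals. Choose $n$ of them, each of depth less than $n$, so as to maximize the length of the shortest interval, and denote that length by $2r\Delta_n$. If no such choice exists, let $\Delta_n:=0$. Thus $0\le\Delta_n\le1/(n+1)$.

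A pivotal belief of depth $t+1$ is mapped by some $F_s$ to one of depth $t$. No depth is skipped, and so
$$\Delta_n>0\quad\text{if, and only if,}\quad|Z|\ge n. \tag{4}$$

LEMMA 2. *There is a deterministic system with at most $n$ states that errs only when $|y_0|\le2r\Delta_n/(1-\lambda)$.*

PROOF. Let $\delta:=2r\Delta_n$. If $n=1$, then $\delta=r$ and there is nothing to prove. Suppose that $n\ge2$, so that $\delta<r$.

Start with $Z'=\{0\}$. As long as possible, add a point $z\in I$ that satisfies $F_s(z)\in Z'$ for some $s$ and lies at distance greater than $\delta$ from $Z'\cup\{\pm r\}$. The $j$th point of $Z'$ is pivotal with depth less than $j$. By the definition of $\Delta_n$, the procedure stops with $|Z'|\le n-1$.

Our memory states are the at most $n$ closed intervals into which $Z'$ cuts $I$. Each lies on one side of zero, and we assign it the corresponding action. The *core* of such an interval $J$ is the set of its points at distance greater than $\delta$ from both ends, or its midpoint if that set is empty.

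Because the procedure has stopped, the image of the core under $F_s$ is either an interval that avoids $Z'$ or a single point. It is thus contained in some memory state $J'$. Let the system move from $J$ to $J'$ on signal $s$. Every point of $J$ is within $\delta$ of the core, so the current memory state $J_t$ satisfies
$$\operatorname{dist}(y_{t+1},J_{t+1})\le\lambda\operatorname{dist}(y_t,J_t)+\lambda\delta .$$
Iterating from the distant past gives $\operatorname{dist}(y_0,J_0)\le\delta/(1-\lambda)$. When the system errs, $|y_0|$ is at most this distance. □

LEMMA 3. *If $\Delta_n>0$, then $L_n>0$ and $\log(1/L_n)\le C\big(n+\log(1/\Delta_n)\big)$.*

PROOF. Let $\delta:=2r\Delta_n$, and let $J_0,\dots,J_n$ be the intervals, from left to right, cut out by a maximizing choice of pivotal beliefs. Let $t$ be the least integer with $\lambda^t\le\Delta_n/6$. By Equation (1), the intervals $F_u(I)$ with $u$ of length $t$ cover $I$. Choose a word $u^j$ of length $t$ such that $F_{u^j}(I)$ contains the midpoint of $J_j$. Then $F_{u^j}(I)$ lies in $J_j$, at distance at least $\delta/3$ from both ends.

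Take any system with at most $n$ states. For each $j$, some state $m$ has $\Pr(S_t=u^j,\,m_0=m)\ge q^t/n$. The same $m$ serves two indices $i<j$. One of the chosen pivotal beliefs lies between $J_i$ and $J_j$, and some word $w$ of length $k<n$ maps it to zero.

If $w$ is observed after $u^i$, then $y_k\le-\lambda_0^k\delta/3$. If it is observed after $u^j$, then $y_k\ge\lambda_0^k\delta/3$. Starting from $m$, the system has the same distribution of actions after $w$ in both cases. In one of them it errs with probability at least $\frac12$. By Equations (2) and (3),
$$L_n\ge\frac{d\,q^{t+n}}{2n}\tanh\big(\lambda_0^n\delta/3\big).$$
Taking logarithms gives the result. □

Lemma 2 produces a system whose errors may be tiny, but a larger system might still correct some of them. The next lemma is the main step in ruling this out. A system cannot deviate near indifference without deviating more often elsewhere.

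LEMMA 4. *There is a constant $C_0$ with the following property. Let $A$ and $B$ be jointly stationary systems with at most $n$ states each, where $A$ is deterministic. Let $D$ be the event that their actions differ in period zero. Then*
$$\Pr\big(D,\ |y_0|\le e^{-C_0n}\big)\le\tfrac13\Pr(D).$$

PROOF. See the appendix. □

The bound is relative to $\Pr(D)$, however small that probability may be. It therefore covers systems that deviate only through very rare randomization.

THEOREM 1. *A deterministic system with at most $n$ states that errs only when $|y_0|\le e^{-C_0n}$ is optimal among all systems with at most $n$ states. Any optimal system in that class, run jointly with it, takes the same action almost surely.*

PROOF. Call the system $A$, let $B$ be a competitor, and put $\epsilon:=e^{-C_0n}$. The quantity $a_0^A\tanh y_0$ is at least $\tanh\epsilon$ when $|y_0|>\epsilon$, and at least $-\tanh\epsilon$ otherwise. By Equation (2) and Lemma 4,
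$$U_A-U_B=d\,\mathbb E\big[a_0^A\tanh y_0\,;D\big]\ge\tfrac d3\tanh(\epsilon)\Pr(D).$$
Both claims follow. □

We can now determine the next useful memory size up to a constant factor.

THEOREM 2. *Let $\alpha\in\mathcal P$ and $n\ge1$.*

*(a) If $|Z|<n$, then $L_n=0$. Otherwise, $L_n>0$ and $N(n)<\infty$.*[^3]

*(b) Whenever $L_n>0$,*
$$N(n)\ \asymp\ n+\log(1/L_n)\ \asymp\ n+\log(1/\Delta_n).$$

PROOF. If $|Z|<n$, then $\Delta_n=0$ and the system of Lemma 2 never errs. Otherwise, Equation (4) and Lemmas 1 and 3 give $L_n>0$ and
$$N(n)\le C\big(n+\log(1/L_n)\big)\le C'\big(n+\log(1/\Delta_n)\big).$$
The system of Lemma 2 earns at most $V_n$, so it is not optimal among systems with $N(n)$ states. Theorem 1 then forces
$$\frac{2r\Delta_n}{1-\lambda}>e^{-C_0N(n)}.$$
Since $n<N(n)$, this yields $n+\log(1/\Delta_n)\le CN(n)$. □

The retailer of the introduction thus learns something from a fruitless expansion. By Lemma 1, if $k$ additional states are worthless, its loss is at most $e^{-ck}$. Theorem 2 supplies the converse: if $n'\ge n$ and its loss is at most $e^{-Cn'}$, then expanding to $n'$ states gains exactly nothing.

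The loss can also vanish when $\alpha<\gamma(1-\gamma)$. Consider the curve
$$\alpha(1-\alpha)=(1-2\alpha)\gamma(1-\gamma),$$
which is one boundary of the open set in Theorem 4 of Monte and Said (2014). Its equation is equivalent to $h(b+z)=b$, where $z:=h(b)<b$. Concavity gives $b/(b+z)\le z/b$, so that $z>b/2$ and
$$\frac{h(3b)}{3b}\le\frac{b}{b+z}<\frac23 .$$
Hence $r<2b$ and $\zeta<z$. By Equation (1), the only preimage of $b$ in $I$ is $z$, and the only preimage of $z$ is $0$. It follows that $Z=\{0,\pm z,\pm b\}$, and so $V_5<V_6=V_\infty$ along the whole curve.

## 4. RECURRING PLATEAUS

By Theorem 2, a long plateau occurs when the first pivotal beliefs nearly repeat or nearly reach the boundary of $I$. We now show that near repetitions can be prescribed by the choice of $\alpha$.[^4]

Let $\Sigma$ be the set of infinite concatenations of the two blocks $(+-)$ and $(-+)$.

LEMMA 5. *There are an integer constant $k$ and a map $\sigma\mapsto\alpha(\sigma)$ from $\Sigma$ to $\mathcal P$ with the following properties.*

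*(a) At $\alpha(\sigma)$, the set $Z$ is finite if, and only if, $\sigma$ is eventually periodic.*

*(b) If $\sigma$ and $\sigma'$ differ within their first $j$ blocks, then $|\alpha(\sigma)-\alpha(\sigma')|\ge e^{-Cj}$.*

*(c) If blocks $j+1,\dots,j'$ of $\sigma$ all equal $(+-)$, then $N(2k+4j+4)\ge cj'$ at $\alpha(\sigma)$.*

PROOF. See the appendix. □

THEOREM 3. *For every $\gamma\in(\frac12,1)$ and every function $f:\mathbb N\to\mathbb N$, there is a continuum of $\alpha<\gamma(1-\gamma)$ at which $V_n<V_\infty$ for every $n$, while $N(n)>f(n)$ for infinitely many $n$.*

PROOF. Choose integers $j_1<j_1'<j_2<j_2'<\cdots$ with $cj_i'>f(2k+4j_i+4)$, where $c$ is the constant in Lemma 5(c). For every $i$, set blocks $j_i+1,\dots,j_i'$ equal to $(+-)$. Infinitely many blocks remain free. This gives a continuum of sequences, only countably many of which are eventually periodic. By Lemma 5 and Theorem 2(a), the others yield distinct switching rates with both properties. □

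For instance, there are environments in which memory is always a binding constraint, and yet $V_n=V_{2^n}$ for infinitely many $n$. Similarly, consider a designer who tests expansions from $n$ states up to $f(n)$ states and concludes, if none helps, that the Bayesian payoff has been reached. Whatever $f$ she uses, there are environments in which her test gives the wrong answer at infinitely many memory sizes.

Our last result measures the set of such environments. For $K\ge1$, let
$$\mathcal E_K:=\{\alpha\in\mathcal P:\ Kn\le N(n)<\infty\text{ for infinitely many }n\},$$
and let $\dim$ denote Hausdorff dimension.

THEOREM 4. *Fix $\gamma\in(\frac12,1)$.*

*(a) For all $K\ge1$, $c/K\le\dim\mathcal E_K\le C/K$, where $c$ and $C$ depend only on $\gamma$ and $\underline\alpha$.*

*(b) The set of $\alpha\in(0,\gamma(1-\gamma))$ at which some finite memory attains $V_\infty$ is countably infinite.*

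*(c) For all $\alpha\in(0,\gamma(1-\gamma))$ outside a set of dimension zero, $\sup_nN(n)/n<\infty$. The same conclusion holds whenever $\alpha$ and $\gamma$ are algebraic and no finite memory attains $V_\infty$.*

PROOF. See the appendix. □

Thus a hundredfold increase in memory is infinitely often worthless, although memory always binds, on a set of switching rates of positive dimension. Plateaus that end but are unboundedly long relative to $n$ are much rarer, and they require a transcendental parameter.

## 5. CONCLUSION

In the symmetric binary model, the zero marginal value found by Monte and Said (2014) is not confined to small memories or to a restricted class of memory systems. It can recur infinitely often and last arbitrarily long. The next useful memory size is determined, up to a constant factor, by the current size and the logarithm of the remaining loss.

Two questions remain open. Our estimates identify long plateaus, but they do not decide whether $V_{n+1}>V_n$ for all large $n$ in a typical environment. Also, the switching rates in Lemma 5 lie near $\gamma(1-\gamma)$. We do not know whether, for a fixed $\gamma$, arbitrarily long plateaus occur at arbitrarily small $\alpha$.

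## APPENDIX

The proof of Lemma 4 uses two preliminary results. The first is a standard nonconcentration estimate for iterated contractions.

LEMMA 6. *There is a constant $\kappa$ such that $\Pr(|y_0|\le\epsilon)\le C\epsilon^\kappa$ for all $\epsilon>0$.*

PROOF. Fix $\ell$ with $\bar\lambda^\ell\le\frac14$. The intervals $F_+^\ell(I)$ and $F_-^\ell(I)$ are at distance at least $r>b$. Let $E_i$ be the event that $F_{S_{i\ell}}(I)$ meets $[-\epsilon,\epsilon]$. These events decrease in $i$, and each contains $\{|y_0|\le\epsilon\}$.

If $b\lambda_0^{i\ell}>2\epsilon$, then $F_{S_{i\ell}}$ maps at least one of the two intervals to a set disjoint from $[-\epsilon,\epsilon]$. Conditional on $S_{i\ell}$, the preceding $\ell$ signals equal any given word with probability at least $q^\ell$. Hence $\Pr(E_{i+1})\le(1-q^\ell)\Pr(E_i)$. This applies to at least $c\log(1/\epsilon)-C$ values of $i$, which proves the claim. □

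The second result bounds the long-run growth of matrix products by their short-run behavior. For a single matrix, it is an estimate in the tradition of Turán (1984); see also Szehr, Reeb, and Wolf (2015). Treating the map $\Phi$ below as a single matrix would put $k^2$ in the exponent. We obtain $k$ by using the parallel sums of Anderson and Duffin (1969).

LEMMA 7. *Let $1<\theta<R$. There is $\Gamma\ge1$, depending only on $\theta$ and $R$, with the following property. Let $(T_j)$ be a finite family of linear maps of $\mathbb R^k$, and define $(\Phi Q)(v):=\sum_jQ(T_jv)$ for quadratic forms $Q$. Let $Q_0$ be a positive semidefinite form with $\sup_t(\Phi^tQ_0)(v)<\infty$ for every $v$. Then, for all $t$,*
$$\Phi^tQ_0\le\Gamma^k\theta^t\sum_{j\ge0}R^{-j}\Phi^jQ_0 .$$

PROOF. Let $\theta_1:=\sqrt\theta$, and define
$$Q:=\sum_{j\ge0}R^{-j}\Phi^jQ_0,\qquad X:=\sum_{j\ge0}\theta_1^{-j}\Phi^jQ_0 .$$
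Then $\Phi Q\le RQ$ and $\Phi X\le\theta_1X$. The two forms have the same null space, and every $T_j$ preserves it. Passing to the quotient, which can only lower $k$, we may assume that both are positive definite. Choose coordinates in which $Q(v)=\sum_iv_i^2$ and $X(v)=\sum_i\xi_iv_i^2$, with $0<\xi_1\le\dots\le\xi_k$.

For $\mu>0$, let
$$X_\mu(v):=\min_{v'+v''=v}\big\{X(v')+\mu Q(v'')\big\}=\sum_i\frac{\xi_i\mu}{\xi_i+\mu}\,v_i^2 .$$
Applying each $T_j$ to a decomposition of $v$ shows that
$$(\Phi X_\mu)(v)\le\min_{v'+v''=v}\big\{\theta_1X(v')+R\mu Q(v'')\big\}=\sum_i\frac{\theta_1\xi_iR\mu}{\theta_1\xi_i+R\mu}\,v_i^2 .$$
The ratio of the $i$th coefficient on the right to the $i$th coefficient of $X_\mu$ is
$$\frac{\theta_1R(\xi_i+\mu)}{\theta_1\xi_i+R\mu}\le\min\{R,\ \theta_1(1+\xi_i/\mu)\}. \tag{5}$$

Choose $\epsilon\in(0,1)$, and then $G\ge2$, such that
$$\theta_1(1+\epsilon)+\frac{2R}{\epsilon(G-1)}\le\theta .$$
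Let $W:=\sum_{l=1}^k(G^l/\xi_l)X_{\xi_l/\epsilon}$. Its $i$th coefficient is
$$W_i=\sum_{l=1}^k\frac{G^l\xi_i}{\epsilon\xi_i+\xi_l}.$$
The $l$th term is at most $G^l/\epsilon$, and the term with $l=i$ is at least $G^i/2$. Hence $1\le W_i\le2G^k/\epsilon$, and the terms with $l<i$ sum to at most $2W_i/(\epsilon(G-1))$.

Apply Equation (5), using the bound $R$ for $l<i$ and the bound $\theta_1(1+\epsilon)$ for $l\ge i$. This gives $\Phi W\le\theta W$. Since $Q_0\le Q\le W$ and $\Phi$ preserves order,
$$\Phi^tQ_0\le\theta^tW\le(2G/\epsilon)^k\theta^tQ .$$
We may therefore take $\Gamma:=2G/\epsilon$. □

PROOF OF LEMMA 4. Let $\pi(i,m)$ be the stationary probability that $A$ is in state $i$ and $B$ is in state $m$. For a word $w$, define
$$p_i(w):=\sum_m\pi(i,m)\Pr(\text{the actions differ after reading }w\text{ from }(i,m)),$$
and let $p:=\sum_ip_i$. Conditioning on the memory states in period $-t$, Equation (3) gives
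$$q^tp(w)\le\Pr(D,\ S_t=w)\le\beta\Pr(S_t=w)\,p(w) \tag{6}$$
for every word $w$ of length $t$.

We next represent $p_i$ in dimension at most $2n$. Let $\Psi_s$ be the block-diagonal matrix with blocks $\varphi_A^s$ and $\varphi_B^s$, and put $\Psi_w:=\Psi_{w_t}\cdots\Psi_{w_1}$. Let $\mathbf a$ be the column vector of the actions in all states of both systems. Let $u_i$ be the row vector with entry $\frac12\sum_m\pi(i,m)$ at state $i$ of $A$, entry $-\frac12\pi(i,m)$ at each state $m$ of $B$, and zeros elsewhere. Since $A$ is deterministic, its action after reading $w$ from $i$ is a fixed sign. The number $u_i\Psi_w\mathbf a$ is that sign times $p_i(w)$, so
$$p_i(w)=|u_i\Psi_w\mathbf a|.$$

Now consider pairs $v=(v_+,v_-)$ of column vectors, which form a space of dimension at most $4n$. For each triple $(\omega,s,\omega')$, let $T_{\omega s\omega'}v$ have $\omega$-component
$$\sqrt{\Pr(s_0=s,\ \omega_1=\omega'\mid\omega_0=\omega)}\;\Psi_sv_{\omega'}$$
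and other component zero. Let $Q_0(v):=\frac12(u_iv_+)^2+\frac12(u_iv_-)^2$. A product of these maps vanishes unless its triples form a path of the hidden chain. Therefore
$$(\Phi^tQ_0)(v)=\mathbb E\big[(u_i\Psi_{S_t}v_{\omega_0})^2\big].$$
This is bounded in $t$, because the matrices $\Psi_w$ are stochastic. At $v=(\mathbf a,\mathbf a)$ it equals $\mathbb E[p_i(S_t)^2]$, which is at most $q^{-2t}\Pr(D)^2$ by Equation (6).

Fix a constant $\theta\in(1,2)$ with $\theta\bar\lambda^\kappa<1$, and let $R:=2/q^2$. Lemma 7 yields
$$\mathbb E[p_i(S_t)^2]\le2\,\Gamma^{4n}\theta^t\Pr(D)^2. \tag{7}$$

Let $E$ be the event that $F_{S_t}(I)$ meets $[-\lambda^t,\lambda^t]$. It is determined by $S_t$, it contains $\{|y_0|\le\lambda^t\}$, and it implies $|y_0|\le(1+2r)\lambda^t$. By Lemma 6, $\Pr(E)\le C\lambda^{\kappa t}$. Equations (6) and (7) and the Cauchy–Schwarz inequality give
$$\Pr(D\cap E)\le\beta\sum_i\mathbb E[p_i(S_t);E]\le Cn\,\Gamma^{2n}(\theta\bar\lambda^\kappa)^{t/2}\Pr(D).$$
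The last expression is at most $\frac13\Pr(D)$ when $t=C_1n$ for a large integer constant $C_1$. Since $\lambda>\frac12$, we may take $C_0:=C_1\log2$. □

PROOF OF LEMMA 5. We first construct the map. At $\lambda=\lambda_*$ we have $r=b$, so that $\zeta=0$ and $F_+(-r)=0$. At this value, any word $w$ of length four that begins with $+$, other than $(+,-,-,-)$, satisfies $F_w(-r)>0$. By continuity and symmetry, there are constants $\lambda_1\in(\lambda_*,\bar\lambda]$ and $\eta$ such that
$$w_1F_w(y)\ge\eta>\zeta \tag{8}$$
for all $\lambda\in[\lambda_*,\lambda_1]$, all $y\in I$, and all words $w$ of length four other than $(+,-,-,-)$ and $(-,+,+,+)$. Choose $k$ such that $r-2r\lambda^k>b$ at $\lambda=\lambda_1$.

For $\sigma\in\Sigma$, let $\tau$ consist of $k$ plus signs followed by $\sigma$. The belief $Y(\tau)$ is continuous in $\lambda$. At $\lambda_*$ it is less than $r=b$, because $\tau$ contains a minus sign. At $\lambda_1$ it exceeds $b$, by the choice of $k$. Choose any $\lambda\in(\lambda_*,\lambda_1)$ with $Y(\tau)=b$, and let $\alpha(\sigma):=(1-\lambda)/2$.

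At this parameter, put $z_i:=Y(\tau_{i+1}\tau_{i+2}\dots)$. Then $z_0=b$ and $z_i=F_{\tau_{i+1}}(z_{i+1})$. Since $\sigma$ has no three consecutive equal signs, $\tau$ contains neither of the excluded words. Equation (8) gives
$$\tau_{i+1}z_i\ge\eta>\zeta\quad\text{for all }i. \tag{9}$$
By Equation (1), $z_{i+1}$ is the only preimage of $z_i$ in $I$ under either map, and it is interior whenever $z_i$ is. The preimages of zero are $\pm b$. It follows that the pivotal beliefs of depth at most $t$ are exactly
$$0,\ \pm z_0,\ \dots,\ \pm z_{t-1}. \tag{10}$$

*(a)* If $\sigma$ is eventually periodic, there are finitely many distinct $z_i$. Conversely, by Equation (9), $z_i$ determines $\tau_{i+1}$ and hence $z_{i+1}$. So any repetition among the $z_i$ makes $\sigma$ eventually periodic.

*(b)* Mark the objects associated with $\sigma'$ by primes. On the relevant compact set, $\partial h/\partial y$ is bounded away from zero and $\partial h/\partial\lambda$ is bounded. Hence, as long as $\tau_{i+1}=\tau'_{i+1}$,
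$$|z_{i+1}-z'_{i+1}|\le C\big(|z_i-z_i'|+|\lambda-\lambda'|\big).$$
We have $z_0=z_0'$. The first $i$ with $\tau_{i+1}\ne\tau'_{i+1}$ is less than $k+2j$, and there $|z_i-z_i'|\ge2\eta$ by Equation (9). Thus $2\eta\le C^{k+2j}|\lambda-\lambda'|$, which gives the claim.

*(c)* Let $\ell:=k+2j$ and $n:=2\ell+4$. For $\ell\le i<n$, the belief $z_i$ is within $2r\lambda^{2j'-n}$ of one of the two points $\pm Y(+-+-\dots)$. By Equation (10), any $n$ distinct pivotal beliefs of depth less than $n$ include at least three of the form $\pm z_i$ with $\ell\le i<n$. Two of these are near the same point, so $\Delta_n\le2\lambda^{2j'-n}$. If $\Delta_n=0$, then $N(n)=\infty$. Otherwise $n+\log(1/\Delta_n)\ge cj'$, and Theorem 2(b) completes the proof. □

PROOF OF THEOREM 4. *Lower bound in (a).* Let $M:=\max\{2,\lceil6K/c\rceil\}$, with $c$ from Lemma 5(c). Set
$$j_1:=k+2,\qquad j_i':=Mj_i,\qquad j_{i+1}:=2j_i'.$$
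For every $i$, fix blocks $j_i+1,\dots,j_i'$ at $(+-)$, and choose all other blocks by independent fair coin tosses. The resulting $\sigma$ is almost surely not eventually periodic. For $n=2k+4j_i+4\le6j_i$, we then have $Kn\le cj_i'\le N(n)<\infty$. So $\alpha(\sigma)\in\mathcal E_K$ almost surely.

For every $j$, at least $j/(2M)$ of the first $j$ blocks are random. By Lemma 5(b), the sequences mapped into a given set of diameter less than $e^{-Cj}$ all share their first $j$ blocks. They therefore have outer probability at most $2^{-j/(2M)}$. Hence every countable cover of $\mathcal E_K$ by sufficiently small sets $O_l$ satisfies
$$\sum_l(\operatorname{diam}O_l)^{(\log2)/(2MC)}\ge\tfrac12 .$$
Since $M\asymp K$, this proves that $\dim\mathcal E_K\ge c/K$.

*Upper bound in (a).* We first show that a small $\Delta_n$ forces an eventually periodic history to have a belief near zero. By Equation (1), there are signs $\tau_i$ and interior points $x_i$ of $I$ with $x_0=0$ and $F_{\tau_i}(x_i)=x_{i-1}$. The points $x_0,\dots,x_{n-1}$ are pivotal with depth less than $n$. So either two of them, or one of them and an endpoint of $I$, are within $\delta:=2r\Delta_n$ of each other.

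Suppose that $|x_i-x_j|\le\delta$ with $i<j$. Put $v:=\tau_{i+1}\dots\tau_j$ and $y^*:=Y(vv\dots)$. Since $x_i=F_v(x_j)$ and $y^*=F_v(y^*)$,
$$|x_i-y^*|\le\lambda|x_j-y^*|\le\lambda\delta+\lambda|x_i-y^*|.$$
If instead $x_i$ is within $\delta$ of $\pm r$, let $v$ be the single sign $\pm$, so that $y^*=\pm r$. In both cases $|x_i-y^*|\le\delta/(1-\lambda)$. Applying $F_u$ with $u:=\tau_1\dots\tau_i$ gives
$$|Y(uvv\dots)|\le C\Delta_n. \tag{11}$$
The total length of $u$ and $v$ is at most $n$, so there are at most $n2^{n+1}$ candidate sequences.

Next, fix any sequence $\tau$ and let $g(\lambda):=\lambda^{-1}\tanh Y(\tau)$. In the coordinate $x=\tanh y$, the update $F_s$ is
$$x\mapsto\lambda\,\frac{x+sd}{1+sdx},$$
which preserves the unit disc for every complex $\lambda$ with $|\lambda|<1$. The finite approximations to $g$ are therefore holomorphic on the unit disc, bounded by one in modulus, and equal to $\tau_1d$ at zero. They converge on $(0,1)$. By Vitali's theorem, $g$ has an extension with the same three properties.

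Let $\varrho:=(1+\bar\lambda)/2$. By Jensen's formula, $g$ has at most $\nu:=\lceil\log d/\log\varrho\rceil$ zeros $\chi_l$ in $|\lambda|\le\varrho$, counted with multiplicity. Divide $g$ by the Blaschke factors of these zeros. The quotient $H$ satisfies $|H|\le1$ and $|H(0)|\ge d$, and it has no zeros in $|\lambda|\le\varrho$. Harnack's inequality, applied to $-\log|H|$, gives $|H|\ge c$ on $|\lambda|\le\bar\lambda$. On that disc, and uniformly in $\tau$,
$$|g(\lambda)|\ge c\prod_l\frac{|\lambda-\chi_l|}{2}.$$
For small $\epsilon$, the set of $\alpha\in\mathcal P$ with $|Y(\tau)|\le\epsilon$ is thus covered by $\nu$ intervals of length $C\epsilon^{1/\nu}$.

If $K$ exceeds a suitable constant, Theorem 2(b) shows that $Kn\le N(n)<\infty$ implies $\Delta_n\le e^{-cKn}$. For large $n$, Equation (11) then places $\alpha$ in one of $\nu n2^{n+1}$ intervals of length $Ce^{-cKn/\nu}$. Each point of $\mathcal E_K$ is covered in this way for infinitely many $n$. The $p$th powers of all these lengths are summable whenever $p>\nu\log2/(cK)$. Hence $\dim\mathcal E_K\le C/K$. For the remaining $K$, the bound follows from $\dim\mathcal E_K\le1$.

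*(b)* By Lemma 5(a)–(b) and Theorem 2(a), the eventually periodic $\sigma$ give infinitely many such switching rates. Conversely, if $L_n=0$ then $\Delta_n=0$. By Equation (11), $\lambda$ is then a zero of the function $g$ associated with some eventually periodic sequence. There are countably many such functions, and each is holomorphic and not identically zero.

*(c)* If $\alpha\in\mathcal P$ and $\sup_nN(n)/n=\infty$, then $\alpha$ belongs either to the countable set in (b) or to every $\mathcal E_K$. These $\alpha$ form a set of dimension zero. Letting $\underline\alpha$ decrease to zero along a sequence proves the first claim.

Now suppose that $\alpha$ and $\gamma$ are algebraic, and allow constants to depend on both. The numbers $\lambda$, $d$, and $\tanh r$ lie in a number field of some degree $e_0$. If $z$ is pivotal with depth less than $n$, then $\tanh z$ is obtained from zero by fewer than $n$ applications of two fixed Möbius maps over that field. Each application raises the logarithmic Weil height $\operatorname{ht}$ by at most a constant, so $\operatorname{ht}(\tanh z)\le Cn$.

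Liouville's inequality (Bombieri and Gubler, 2006, Section 1.5) states that distinct elements $x,x'$ of the field satisfy
$$|x-x'|\ge\exp\big(-e_0(\operatorname{ht}(x)+\operatorname{ht}(x')+\log2)\big).$$
Since $\tanh$ is $1$-Lipschitz, either $\Delta_n=0$ or $\Delta_n\ge e^{-Cn}$. If no finite memory attains $V_\infty$, the second alternative holds for every $n$. Theorem 2(b) then gives $N(n)\le Cn$. □

[^1]: This is Theorem 1 of Monte and Said (2014). See Ordentlich and Weissman (2006) for related results in filtering.

[^2]: The steady-state equations of Monte and Said pair the memory with the state that generated the latest signal, while we pair it with the state at the next decision. Their convention multiplies every payoff's excess over $\frac12$ by $1/(1-2\alpha)$, and it changes none of our theorems.

[^3]: We claim no novelty for the criterion in part (a). It is a form of the Myhill–Nerode principle, and building a controller from the preimages of a decision threshold goes back to Sondik (1978). See also Chatterjee, Guryev, and Hu (2022).

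[^4]: The construction adapts the idea of unique expansions in noninteger bases (Erdős, Joó, and Komornik, 1990). Theorem 4(a) is in the spirit of the Jarník–Besicovitch theorem and its analogue for such bases (Persson and Schmeling, 2008). Its upper bound uses a uniform bound on the zeros of a family of analytic functions, as in the transversality arguments of Hochman (2014).
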